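# The Exact Range of the Gradient Step in a Hybrid Iterative Scheme with Equilibrium, Inclusion, and Fixed Point Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Liao, Pang, and Wen proved strong convergence of a hybrid steepest-descent scheme whose gradient-projection step tends to $2/L$. We determine how large this step can be, for Euclidean resolvents and a convex objective whose gradient is $L$-Lipschitz on the whole Hilbert space. With constant parameters, the scheme converges for all consistent data and all vanishing nonsummable steepest-descent weights if and only if two explicit inequalities hold. The end of the admissible range lies strictly between the bound given by conical averagedness and $4/L$. Necessity is shown by examples in dimension at most two. Sufficiency, which extends to slowly varying parameters, is proved with an explicit Lyapunov function, since in the new range an iteration can increase the distance to a solution.

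## 1. Introduction

Let $H$ be a real Hilbert space, and let $P_C$ be the projection onto a nonempty closed convex set $C\subset H$. For a set $D$ and a mapping $A$, put
$$\mathrm{VI}(D,A)=\{x\in D:\langle Ax,y-x\rangle\ge0\ \ \forall y\in D\}.$$
We consider four kinds of constraints.

1. *Minimization:* $x\in\Gamma:=\operatorname{argmin}_Cf$, where $f:H\to\mathbf R$ is convex with $L$-Lipschitz gradient.
2. *Mixed equilibrium:* $x\in C$ and $\Theta(x,y)+\varphi(y)-\varphi(x)+\langle B_0x,y-x\rangle\ge0$ for all $y\in C$. Here $B_0:H\to H$ is $\eta_0$-inverse strongly monotone, and $\Theta,\varphi$ satisfy the usual conditions recalled in Section 2.
3. *Inclusions:* $0\in B_kx+R_kx$ for $1\le k\le M$, where $B_k:C\to H$ is $\eta_k$-inverse strongly monotone and $R_k$ is maximal monotone with domain $C$.
4. *Fixed points:* $x=S_ix$ for $1\le i\le N$, where $S_i:H\to H$ is nonexpansive.

The set $\Omega$ of common solutions is assumed nonempty. Let $A_1,A_2:H\to H$ be Lipschitz, with $A_2$ strongly monotone, and let $u^*$ be the unique point of $\mathrm{VI}(\Omega,A_2)$.

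Xu's averaged mapping approach [2] uses the operators
$$G_\lambda=P_C(I-\lambda\nabla f),\qquad T_\lambda=\frac{4G_\lambda-(2-\lambda L)I}{2+\lambda L},$$
which are nonexpansive for $0<\lambda\le2/L$. In 2014, Ceng et al. [1] combined this approach with Yamada's hybrid steepest-descent method [3]. To describe their scheme, take a parameter vector
$$\pi=(\lambda,\beta,r_0,\dots,r_M,\mu_1,\dots,\mu_N),\qquad \lambda>0,\quad \beta,\mu_i\in(0,1),\quad r_k\in(0,2\eta_k).$$
Let $J_{0,r}$ be the equilibrium resolvent and $J_{k,r}=(I+rR_k)^{-1}$ for $k\ge1$. Put
$$Q_\pi=J_{M,r_M}(I-r_MB_M)\cdots J_{0,r_0}(I-r_0B_0),$$
$$U_0=I,\qquad U_i=\mu_iS_iU_{i-1}+(1-\mu_i)I,\qquad W_\pi=U_N.$$
With a constant factor absorbed into $A_2$, the scheme is
$$\begin{aligned}v_n&=Q_{\pi_n}x_n,\\ y_n&=\beta_nT_{\lambda_n}v_n+(1-\beta_n)W_{\pi_n}(v_n-\rho_nA_1v_n),\\ x_{n+1}&=y_n-\alpha_nA_2y_n,\end{aligned}\tag{1}$$
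where
$$\alpha_n\in(0,1],\qquad\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad0<\rho_n=o(\alpha_n).\tag{2}$$
Under further conditions, including $\lambda_n<2/L$ and $\lambda_n\to2/L$, Theorem 25 of [1] gives $x_n\to u^*$. That paper allows a Bregman kernel in $J_{0,r}$ and defines $f$ only on $C$. We use the Euclidean kernel, and $f$ is defined on $H$ throughout.

**Problem 1.** For which $\lambda$ does (1), with $\pi_n\equiv\pi$, converge to $u^*$ for all data and all sequences satisfying (2)?

The relevant constants are
$$m=(1-\beta)\mu_N,\qquad\omega=\frac{\beta}{1-m},\qquad a=\sum_{k=0}^M\frac{2\eta_k}{2\eta_k-r_k},\qquad b=\frac1{m+(1-m)a}.\tag{3}$$
Here $\omega,b\in(0,1)$.

Later work gives a partial answer. Giselsson [4] and Bartz, Dao, and Phan [5] showed that relaxed forward-backward iterations allow steps below $4/L$. Specifically, $G_\lambda$ is conically $2/(4-\lambda L)$-averaged [5, Proposition 2.5]. It follows that $\beta T_\lambda+(1-\beta)W_\pi$ is averaged, so that the classical arguments apply, when
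$$\lambda L<1+\sqrt{9-8\omega}.\tag{4}$$
To our knowledge, this is the best range obtainable from earlier results.

We prove that the answer to Problem 1 is
$$\boxed{(2\omega-1)\lambda L<2\qquad\text{and}\qquad\lambda L\le1+\sqrt{9-8\omega(1-b)}.}\tag{5}$$
This range is always strictly larger than (4). For example, take $\beta=\mu_N=1/2$, $M=1$, and $r_k=\eta_k$. The bound on $\lambda L$ is $2$ in [1] and $2.914\ldots$ in (4), while the exact bound is $1+\sqrt{69/13}=3.303\ldots$.

The second inequality in (5) measures the interaction of the constraints, and each additional inclusion makes it stricter. In the extremal example, the long gradient step lengthens and rotates a vector, and the other constraints rotate it back at a smaller cost in length. We obtain (5) from an exact criterion for a general gradient-projection step that is averaged with a nonexpansive mapping and composed with an averaged one (Corollary 11).

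Several techniques are borrowed. Adding function values to the squared distance is classical for the continuous gradient-projection flow; see [6, 7]. Combining inequalities at consecutive iterates into a sum of squares follows [8, 9]. Planar geometry was used in [10] to prove tightness of averagedness constants.

## 2. Preliminaries

**Definition 2.** A mapping $Q$ has *index* $a>0$ if, on its domain,
$$\|Qx-Qy\|^2\le\|x-y\|^2-a^{-1}\|(I-Q)x-(I-Q)y\|^2.$$

This means that $Q$ is $a/(1+a)$-averaged; we do not require $a$ to be minimal. Firmly nonexpansive mappings have index $1$. If $B$ is $\eta$-inverse strongly monotone, that is, $\langle Bx-By,x-y\rangle\ge\eta\|Bx-By\|^2$, then $I-rB$ has index $r/(2\eta-r)$ for $0<r<2\eta$.

**Lemma 3** (see [11]). *If $Q_1,Q_2$ have indices $a_1,a_2$, then $Q_2Q_1$ has index $a_1+a_2$. If they have a common fixed point, then $\operatorname{Fix}(Q_2Q_1)=\operatorname{Fix}Q_1\cap\operatorname{Fix}Q_2$.*

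This follows by adding the defining inequalities and using
$$\frac{\|x\|^2}{a_1}+\frac{\|y\|^2}{a_2}\ge\frac{\|x+y\|^2}{a_1+a_2}.\tag{6}$$

As in [1], the function $\varphi:C\to\mathbf R$ is convex and lower semicontinuous. The bifunction $\Theta$ vanishes on the diagonal, is monotone, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. The point $z=J_{0,r}x\in C$ is defined by
$$\Theta(z,y)+\varphi(y)-\varphi(z)+r^{-1}\langle y-z,z-x\rangle\ge0\qquad\forall y\in C.$$
For each $x$ and $r$, we assume that some $y\in C$ makes the left side negative for all $z\in C$ outside a bounded set.

**Lemma 4** (see [1, Section 2]). *For $0\le k\le M$, the mapping $J_{k,r}:H\to C$ is well defined and firmly nonexpansive, and*
$$\|J_{k,r}x-J_{k,r'}x\|\le|1-r'/r|\,\|x-J_{k,r}x\|.$$
*The fixed points of $J_{k,r}(I-rB_k)$ are the solutions of the corresponding constraint. Moreover, $\operatorname{Fix}G_\lambda=\Gamma$ for all $\lambda>0$, and $\operatorname{Fix}W_\pi=\bigcap_i\operatorname{Fix}S_i$ when this intersection is nonempty.*

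**Lemma 5** (see [9]). *If $D:H\to\mathbf R$ is convex with $K$-Lipschitz gradient, then*
$$D(y)\ge D(x)+\langle\nabla D(x),y-x\rangle+\frac{\|\nabla D(y)-\nabla D(x)\|^2}{2K}.$$
*In particular, $\nabla D$ is $1/K$-inverse strongly monotone.*

**Lemma 6** (see [12, 13]).

(i) *If $T:H\to H$ is nonexpansive, $v_n\rightharpoonup v$, and $v_n-Tv_n\to0$, then $Tv=v$.*

(ii) *Let $0\le V_{n+1}\le(1-\gamma_n)V_n+\gamma_n\zeta_n+\zeta_n'$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$, $\limsup\zeta_n\le0$, and $\sum|\zeta_n'|<\infty$. Then $V_n\to0$.*

## 3. Main Results

We first work in a more general setting. Let $S:H\to H$ be nonexpansive, let $Q:H\to H$ have index $a>0$, and suppose that $\Omega=\Gamma\cap\operatorname{Fix}S\cap\operatorname{Fix}Q\ne\emptyset$. For $\lambda,h>0$ and $0<m<1$, put
$$F=(1-h-m)I+hG_\lambda+mS,\qquad\Phi=QF,$$
$$\ell=\lambda L,\qquad\theta=\frac h{1-m},\qquad b=\frac1{m+(1-m)a}.$$
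Call $(\ell,h,m,a)$ *admissible* if either $\ell<4-2\theta$, or
$$\theta<1,\qquad\theta\ell<2,\qquad\ell\le4+2\theta(b-1).\tag{7}$$
When $\theta<1$, the first alternative implies the second. We will use the identity $\theta(b-1)=h(1-a)b$.

For an admissible quadruple, define
$$\sigma=\sqrt{\max\Big\{0,1+\frac{\ell-4}{2\theta}\Big\}},\qquad\nu=\sigma^2-1-\frac{\ell-4}{2\theta},\qquad\kappa=\frac\ell{2\theta},\qquad\chi=\min\{1,\kappa\}.$$
Then $\sigma^2\le b$ and $\nu\ge0$. If $\nu=0$, and in particular if $\sigma>0$, then (7) holds and
$$(\theta^{-1}-1)^2-\sigma^2=\frac{2-\theta\ell}{2\theta^2}>0.$$
Consequently,
$$\nu=0\quad\Longrightarrow\quad\kappa-(1+\sigma)^2=2(\theta^{-1}-1-\sigma)>0,\quad\chi=1,\quad\ell>2.\tag{8}$$

Fix $p\in\Omega$ and introduce the following functions of $v\in H$:
$$D=\frac{2\theta}L\big[f(v)-f(p)-\langle\nabla f(p),v-p\rangle\big],\qquad g=\nabla D,$$
$$u=\theta(v-G_\lambda v),\qquad e=u-g,\qquad s=v-\Phi v,\qquad q=Fv-\Phi v.$$
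The total residual is $\varepsilon=\|u\|+\|g\|+\|s\|+\|q\|$. Our Lyapunov function is
$$V(v)=\|v-p\|^2+E(v),\qquad E=\frac\sigma2\|s\|^2+(1-m)\Big[2\sigma^2D-\frac{\chi(1+\sigma)}2\|e\|^2\Big].$$

**Lemma 7.** *Let $(\ell,h,m,a)$ lie in a compact set $\mathcal K$ of admissible quadruples. There are $c,c'>0$, depending only on $\mathcal K$, with the following property. For all $v,x\in H$, writing $t=\|v-p\|$ and $\delta=\|x-Fv\|$, we have*
$$\tfrac12t^2\le V(v)\le c't^2\tag{9}$$
*and*
$$\begin{aligned}V(Qx)\le{}&V(v)-\frac{c\,\varepsilon(v)^4}{(1+t)^2}+\|x-p\|^2-\|Fv-p\|^2\\&-m\big(t^2-\|Sv-p\|^2\big)+c'\delta\big(\varepsilon(v)+\delta\big).\end{aligned}\tag{10}$$

*Proof.* All implied constants depend only on $\mathcal K$. The mappings $u,g,s,q$ are uniformly Lipschitz and vanish at $p$, so $\varepsilon(v)=O(t)$. In particular, $g$ is $2\theta$-Lipschitz.

*Step 1. We compare $v$ with $p$.*

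Put $\widehat G=I-u$, so that $F=(1-m)\widehat G+mS$. For two points $v',v$, let $\Delta$ denote the difference of the values of a mapping at these points. The identity for the squared norm of a convex combination gives
$$\begin{aligned}&\frac{\|\Delta F\|^2+m(\|v'-v\|^2-\|\Delta S\|^2)-a^{-1}\|\Delta q\|^2-\|v'-v\|^2}{1-m}\\&\quad=\|\Delta\widehat G\|^2-\|v'-v\|^2-\Big[\frac{\|\Delta F-\Delta\widehat G\|^2}m+\frac{\|\Delta q\|^2}{(1-m)a}\Big].\end{aligned}\tag{11}$$
The left side is at least $(\|\Delta\Phi\|^2-\|v'-v\|^2)/(1-m)$. By (6), the bracket is at least $b\|\Delta s-\Delta u\|^2$.

Let $P$ be the left side of (11) for the pair $v,p$, and put $z=v-p$. Define
$$Z_1=\Big\langle u-\frac\ell2g,\ z-\frac u\theta\Big\rangle,\qquad Z_2=\langle g,z\rangle-\frac{\|g\|^2}{2\theta},$$
$$Z_3=\frac{\|Fv-\widehat Gv\|^2}m+\frac{\|q\|^2}{(1-m)a}-\sigma^2\|s-u\|^2.$$
Firm nonexpansiveness of $P_C$ at $v-\lambda\nabla f(v)$ and $p-\lambda\nabla f(p)$ gives $Z_1\ge0$. Lemma 5 gives $Z_2\ge0$, and (6) gives $Z_3\ge(b-\sigma^2)\|s-u\|^2$. Expanding shows that
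$$2\langle u,z\rangle=2Z_1+\ell Z_2+\kappa\|e\|^2+\frac{4-\ell}{2\theta}\|u\|^2.$$
Thus, with $Z_0=2Z_1+\ell Z_2+Z_3+\nu\|u\|^2\ge0$,
$$P=-Z_0-\kappa\|e\|^2+\sigma^2\big(2\langle s,u\rangle-\|s\|^2\big).\tag{12}$$

*Step 2. We compare $v$ with $\Phi v$.*

Put $w=\sigma s/(1+\sigma)$. We prove that
$$(1-m)P+E(\Phi v)-E(v)\le-(1-m)Z,\qquad Z:=Z_0+\kappa'\|e\|^2+\frac\sigma2\|w-e\|^2,\tag{13}$$
where $\kappa'=\kappa/2$ if $\sigma=0$, and $\kappa'=\kappa-(1+\sigma)^2$ otherwise. By (8) and compactness of $\mathcal K\cap\{\nu=0\}$, the number $\kappa'$ is bounded away from zero.

If $\sigma=0$, then $E(\Phi v)-E(v)\le(1-m)\kappa\|e\|^2/2$, and (13) follows from (12).

Suppose that $\sigma>0$. For the functions of $v$, use subscripts $0$ and $1$ for the values at $v$ and $\Phi v$. Apply (11) and Lemma 5 to these two points. Since $\Phi v-v=-s_0$, $\sigma^2\le b$, and $1/\theta>1+\sigma$, we obtain
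$$\begin{aligned}\frac{\|s_1\|^2-\|s_0\|^2}{1-m}&\le2\langle\Delta u,s_0\rangle+\|\Delta u\|^2-\sigma^2\|\Delta s-\Delta u\|^2,\\ D_1-D_0&\le-\langle g_1,s_0\rangle-\frac{1+\sigma}4\|\Delta g\|^2,\\ 0&\le-\langle\Delta g,s_0\rangle-\frac{1+\sigma}2\|\Delta g\|^2.\end{aligned}$$
Multiply these by $\sigma/2$, $2\sigma^2$, and $\sigma$, respectively, and add (12). The result is
$$P+\frac{\sigma(\|s_1\|^2-\|s_0\|^2)}{2(1-m)}+2\sigma^2(D_1-D_0)\le-Z_0-\kappa'\|e_0\|^2+\Psi,\tag{14}$$
where
$$\begin{aligned}\Psi={}&-(1+\sigma)^2\|e_0\|^2+\sigma^2\big(2\langle s_0,u_0-g_1\rangle-\|s_0\|^2\big)+\sigma\langle\Delta e,s_0\rangle\\&+\frac\sigma2\|\Delta u\|^2-\frac{\sigma^3}2\|\Delta s-\Delta u\|^2-\frac{\sigma(1+\sigma)^2}2\|\Delta g\|^2.\end{aligned}$$
The key identity is
$$\begin{aligned}\Psi=\frac{1+\sigma}2\Big[&\|e_1\|^2-\|e_0\|^2-\sigma\|w_0-e_0\|^2-\sigma\|w_1-e_1\|^2\\&-\|\sigma(\Delta s-\Delta u)-w_1+e_1\|^2-\|\sigma\Delta g+w_0+e_0\|^2\Big].\end{aligned}\tag{15}$$
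To check it, put $\gamma=\sigma\Delta g$ and $d_j=\sigma(s_j-e_j)$, and use $\Delta u=\Delta g+\Delta e$. Both sides expand to
$$\begin{aligned}&\langle\gamma+d_0,\sigma d_1+e_1\rangle-(1+\sigma)\|\gamma\|^2-\langle\gamma,(2+\sigma)d_0+(1+2\sigma)e_0\rangle\\&\quad+\frac\sigma2\big(\|e_1\|^2-\|d_1\|^2\big)-\Big(1+\frac\sigma2\Big)\|d_0\|^2-\langle d_0,e_0\rangle-\Big(1+\frac{5\sigma}2\Big)\|e_0\|^2.\end{aligned}$$
Since $\chi=1$, relations (14) and (15) imply (13).

*Step 3. We prove that $\varepsilon(v)^2=O(t\sqrt Z)$.*

We have $\|e\|=O(\sqrt Z)$. Also $Z=O(t^2)$, so $Z=O(t\sqrt Z)$. Substituting $u=g+e$ into $Z_1$ gives
$$\frac{\ell-2}{4\theta}\|g\|^2=Z_1+\Big(\frac\ell2-1\Big)Z_2+O(t\|e\|)=O(t\sqrt Z).$$
Moreover, $\nu\|g\|^2\le2\nu(\|u\|^2+\|e\|^2)=O(Z)$. By (8), the continuous function $|\ell-2|+\nu$ is positive on $\mathcal K$. Hence $\|g\|^2$ and $\|u\|^2$ are $O(t\sqrt Z)$.

Next, $\sigma^3\|s\|^2=O(\sigma\|w\|^2)=O(Z)$, and
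$$(b-\sigma^2)\|s\|^2\le2Z_3+2b\|u\|^2=O(t\sqrt Z).$$
Since $\sigma^3+b-\sigma^2$ is positive on $\mathcal K$, we get $\|s\|^2=O(t\sqrt Z)$. Finally, $\|q\|^2=O(Z_3+\|s-u\|^2)=O(t\sqrt Z)$.

*Step 4. We prove (9).*

The upper bound is immediate. Since $P\ge-t^2/(1-m)$ and $2\langle s,e\rangle-\|s\|^2\le\|e\|^2$, identity (12) gives
$$(\kappa-\sigma^2)\|e\|^2\le\frac{t^2}{1-m}+2\sigma^2\langle s,g\rangle\le\frac{t^2}{1-m}+\sigma\|s\|^2+\sigma^3\|g\|^2.$$
Lemma 5 gives $D\ge\|g\|^2/(4\theta)$. Using (8) when $\sigma>0$, we find that $\sigma^3\|g\|^2\le4\sigma^2D$ and $\chi(1+\sigma)\le\kappa-\sigma^2$. Both inequalities also hold when $\sigma=0$. Therefore $E\ge-t^2/2$.

*Step 5. We prove (10).*

We have $\|Qx-\Phi v\|\le\delta$ and $\|x-Qx-q(v)\|\le2\delta$. Also $\varepsilon(\Phi v)=O(\varepsilon(v))$, because $\|\Phi v-v\|\le\varepsilon(v)$. Since $s$, $e$, and $\nabla D$ are Lipschitz,
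$$E(Qx)\le E(\Phi v)+O\big(\delta(\varepsilon(v)+\delta)\big).$$
The index inequality for $Q$ at $x,p$ now gives
$$V(Qx)\le\|x-p\|^2-a^{-1}\|q(v)\|^2+E(\Phi v)+O\big(\delta(\varepsilon(v)+\delta)\big).$$
By the definition of $P$,
$$-a^{-1}\|q(v)\|^2=(1-m)P+t^2-\|Fv-p\|^2-m\big(t^2-\|Sv-p\|^2\big).$$
Substitute this and apply (13) and Step 3. $\square$

**Theorem 8.** *Let $\Pi$ be a compact subset of a Euclidean space. For $\pi\in\Pi$, let $S_\pi,Q_\pi,F_\pi$ be as above, with an admissible quadruple that is a Lipschitz function of $\pi$. Assume that $f$, $C$, and $\Omega\neq\emptyset$ do not depend on $\pi$, and that, uniformly in $x$,*
$$\|S_\pi x-S_{\pi'}x\|+\|Q_\pi x-Q_{\pi'}x\|=O(|\pi-\pi'|)(1+\|x\|).\tag{16}$$
*Let $\{\alpha_n\}$ be as in (2), and let $\pi_n\in\Pi$ satisfy $|\pi_{n+1}-\pi_n|=o(\alpha_n^2)$. If*
$$v_n=Q_{\pi_n}x_n,\qquad\|y_n-F_{\pi_n}v_n\|=o(\alpha_n)(1+\|v_n\|),\qquad x_{n+1}=y_n-\alpha_nA_2y_n,$$
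*then $\{v_n\}$ and $\{x_n\}$ converge strongly to the point $u^*$ of $\mathrm{VI}(\Omega,A_2)$.*

*Proof.* Take $p=u^*$. Write $t_n=\|v_n-p\|$, and let $V_n,\varepsilon_n$ be the values of $V,\varepsilon$ at $v_n$ for the parameter $\pi_n$.

*Step 1. We derive a recursion for $V_n$.*

Since $\|F_{\pi_n}v_n-v_n\|\le\varepsilon_n$,
$$x_{n+1}-F_{\pi_n}v_n=-\alpha_nA_2v_n+O(\alpha_n\varepsilon_n)+o(\alpha_n)(1+t_n).$$
This vector has norm $O(\alpha_n)(1+t_n)$. Apply (10) with parameter $\pi_n$, $v=v_n$, and $x=x_{n+1}$.

The coefficient $\sigma$ is $1/2$-Hölder in $\pi$, and $\ell,h,m,\theta,\chi$ are Lipschitz. By (16), replacing $\pi_n$ by $\pi_{n+1}$ in both $V$ and $Q$ therefore changes $V(Qx_{n+1})$ by $o(\alpha_n)(1+t_n)^2$. Thus
$$V_{n+1}\le V_n-\frac{c\varepsilon_n^4}{(1+t_n)^2}-2\alpha_n\langle A_2v_n,v_n-p\rangle+O(\alpha_n\varepsilon_n)(1+t_n)+o(\alpha_n)(1+t_n)^2.$$
By Young's inequality, the $O$-term is at most
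$$\frac{c\varepsilon_n^4}{2(1+t_n)^2}+O(\alpha_n^{4/3})(1+t_n)^2.$$
If $\eta$ is the strong monotonicity constant of $A_2$, we conclude that
$$V_{n+1}\le V_n-2\eta\alpha_nt_n^2-\frac{c\varepsilon_n^4}{2(1+t_n)^2}-2\alpha_n\langle A_2p,v_n-p\rangle+o(\alpha_n)(1+t_n)^2.\tag{17}$$

*Step 2. We prove that $\{v_n\}$ is bounded.*

Put $c_1=\eta/c'$. By (9) and (17), $V_{n+1}\le(1-c_1\alpha_n)V_n+O(\alpha_n)$ for large $n$. Hence $V_n$ and $t_n$ are bounded. Returning to (17), we get, for some $c_2>0$,
$$V_{n+1}\le(1-c_1\alpha_n)V_n+\alpha_n\zeta_n,\qquad\zeta_n=-c_2\frac{\varepsilon_n^4}{\alpha_n}-2\langle A_2p,v_n-p\rangle+o(1).$$

*Step 3. We prove that $\limsup\zeta_n\le0$.*

Otherwise $\zeta_n$ has a positive lower bound along a subsequence. Along it, $\varepsilon_n^4=O(\alpha_n)$, so $\varepsilon_n\to0$. We may also assume that $v_n\rightharpoonup\bar v$ and $\pi_n\to\bar\pi$ along it.

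The points $z_n=G_{\lambda_n}v_n\in C$ satisfy $z_n-v_n\to0$ and
$$\langle v_n-\lambda_n\nabla f(v_n)-z_n,p-z_n\rangle\le0.$$
Hence $\bar v\in C$ and
$$\limsup\,(f(v_n)-f(p))\le\limsup\,\langle\nabla f(v_n),v_n-p\rangle\le0.$$
Weak lower semicontinuity gives $\bar v\in\Gamma$.

Since $u(v_n)\to0$ and $s(v_n)\to0$, condition (16) yields
$$v_n-Q_{\bar\pi}\big((1-\bar m)I+\bar mS_{\bar\pi}\big)v_n\to0,$$
where $\bar m=m(\bar\pi)$. Lemmas 6(i) and 3 show that $\bar v\in\Omega$. Then $\langle A_2p,\bar v-p\rangle\ge0$, contradicting the choice of subsequence.

Lemma 6(ii) now gives $V_n\to0$. Thus $v_n\to p$, and consequently $y_n\to p$ and $x_n\to p$. $\square$

We next apply this result to the scheme of [1].

**Theorem 9.** *Let the data be as in Section 1, and assume (2). Suppose that $\{\pi_n\}$ lies in a compact set of parameter vectors satisfying (5), and that $|\pi_{n+1}-\pi_n|=o(\alpha_n^2)$. Then the following hold for (1):*

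(i) *$x_n\to u^*$ strongly;*

(ii) *if also $\|x_n-y_n\|=o(\rho_n)$, then $u^*\in\mathrm{VI}(\mathrm{VI}(\Omega,A_1),A_2)$.*

*Proof.* (i) Put $S_\pi=S_NU_{N-1}$ and $h=4\beta/(2+\ell)$, and take $m,a$ from (3). Then $F_\pi=\beta T_\lambda+(1-\beta)W_\pi$. By Lemmas 3 and 4, $Q_\pi$ has index $a$, and the two definitions of $\Omega$ agree. Estimate (16) follows from Lemma 4 and the recursion for $U_i$ by changing one parameter at a time. Also, $\|y_n-F_{\pi_n}v_n\|\le\rho_n\|A_1v_n\|$.

Here $\theta=4\omega/(2+\ell)$. If $\ell\le2$, then (5) holds, and $(4-\ell)(2+\ell)\ge8>8\omega$ gives $\ell<4-2\theta$. If $\ell>2$, then $\theta<1$, and (7) becomes
$$(2\omega-1)\ell<2,\qquad9-(\ell-1)^2\ge8\omega(1-b).$$
Admissibility is therefore equivalent to (5), and Theorem 8 applies.

(ii) Take any $p\in\Omega$, suppress the parameter $\pi_n$, and put $t_n=\|v_n-p\|$. The gradient $\nabla f$ is constant on $\Gamma$, by Lemma 5 and the optimality conditions. Hence $\varepsilon(v_n)=O(\|v_n-u^*\|)\to0$.

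Let $\tilde v_n=v_n-\rho_nA_1v_n$. The point $y_n$ is the convex combination of $T_\lambda v_n,\tilde v_n,S\tilde v_n$ with weights $\beta,1-\beta-m,m$. Replacing $\tilde v_n$ by $v_n$ gives $Fv_n$. All these points tend to $u^*$, so the weighted variances of the two triples differ by $o(\rho_n)$. Since $\|S\tilde v_n-p\|\le\|\tilde v_n-p\|$, it follows that
$$\|y_n-p\|^2-\|Fv_n-p\|^2-m\big(t_n^2-\|Sv_n-p\|^2\big)\le(1-\beta)\big(\|\tilde v_n-p\|^2-t_n^2\big)+o(\rho_n).$$
Now (10), with $x=y_n$ and $\delta=O(\rho_n)$, gives
$$V(Qy_n)\le V(v_n)-2(1-\beta)\rho_n\langle A_1v_n,v_n-p\rangle+o(\rho_n).$$
On the other hand, $\|Qy_n-v_n\|\le\|y_n-x_n\|=o(\rho_n)$, so $V(Qy_n)=V(v_n)+o(\rho_n)$. Dividing by $\rho_n$ yields $\langle A_1u^*,u^*-p\rangle\le0$. Thus $u^*\in\mathrm{VI}(\Omega,A_1)\subset\Omega$, and (ii) follows from the definition of $u^*$. $\square$

We now show that the range cannot be enlarged. Consider the iteration with fixed operators
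$$x_{n+1}=(I-\alpha_nA_2)FQx_n.\tag{18}$$

**Theorem 10.** *Let $L,\lambda,h,m,a>0$, with $h+m<1$.*

(i) *If $\ell>4+2\theta(b-1)$ or $\theta\ell>2$, there are data and a starting point in dimension at most two, with $0\in\Omega$, such that (18) gives $\|x_n\|\to\infty$ for every sequence $\alpha_n\in(0,1]$ tending to zero.*

(ii) *If $\theta\ell=2$, there are data on $\mathbf R$ with $\Omega=\{0\}$ and a sequence $\{\alpha_n\}$ as in (2) for which (18) does not converge.*

*If $(\ell,h,m,a)$ comes from a parameter vector $\pi$ of Section 1, these examples can be taken to be instances of (1) with $\pi_n\equiv\pi$ and $A_1=0$.*

*Proof.* Suppose first that $\ell>4+2\theta(b-1)$. Since $\theta<1$, we have $\ell>2$. Identify $\mathbf R^2$ with $\mathbf C$, and let $P_\psi$ be the projection onto the line $e^{i\psi}\mathbf R$.

*Step 1. We construct $F$.*

For a fixed real $j$ and small $\psi>0$, take
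$$f(x)=\frac L2|x-P_\psi x|^2,\qquad C=\{x:\operatorname{Im}(e^{-2i\psi}x)\le0\},\qquad S=2P_{j\psi}-I.$$
The point $1-\lambda\nabla f(1)=1-\ell+\ell e^{i\psi}\cos\psi$ has argument $\ell\psi+O(\psi^3)$, so it lies outside $C$. Projecting it onto the boundary gives
$$G_\lambda(1)=\big(1+(\ell-2)\sin^2\psi\big)e^{2i\psi}.$$
Since $S(1)=e^{2ij\psi}$, the point $y=F(1)$ satisfies
$$y=1+2i(h+mj)\psi+\big(h(\ell-4)-2mj^2\big)\psi^2+O(\psi^3).$$
Therefore
$$\begin{aligned}\xi:=\arg y&=2(h+mj)\psi+O(\psi^3),\\ |y|^2&=1+\big[2h(\ell-4)-4mj^2+4(h+mj)^2\big]\psi^2+O(\psi^3).\end{aligned}\tag{19}$$
Choose $j=h(a-1)b$. Then $h+mj=hab\in(0,\theta)$, so $0<\xi<2\psi$ for small $\psi$.

*Step 2. We construct $Q$.*

For $0<\tau<2$, the relaxed projection $(1-\tau)I+\tau P_\gamma$ has index $\tau/(2-\tau)$. It sends $1$ to a point with argument $\tau\gamma+O(\gamma^3)$ and squared modulus $1-\tau(2-\tau)\sin^2\gamma$. By choosing the line, we can therefore turn a given nonzero vector through any prescribed small angle $\xi'$. This multiplies its squared modulus by
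$$1-\frac{2-\tau}\tau(\xi')^2+O(|\xi'|^3).$$

Fix any finite list of relaxations $\tau_l\in(0,2)$ whose indices $a_l=\tau_l/(2-\tau_l)$ add up to $a$. Starting from $y$, choose the lines successively so that the $l$th mapping turns the current vector through $-\xi a_l/a$. The composition $Q$ has index $a$, and $Qy=\varrho$ is a positive real number. Using $a-m(a-1)=1/b$, we obtain
$$\begin{aligned}\varrho^2&=|y|^2\big(1-\xi^2/a+O(\psi^3)\big)\\&=1+\big[2h(\ell-4)+4h^2b^2\big(a^2-a-m(a-1)^2\big)\big]\psi^2+O(\psi^3)\\&=1+2h\big[\ell-4-2\theta(b-1)\big]\psi^2+O(\psi^3).\end{aligned}$$
Fix $\psi$ so small that $\varrho>1$. All the mappings are positively homogeneous, and $0\in\Omega$. With $A_2=I/2$ and $x_1=y$, iteration (18) reads
$$x_{n+1}=\varrho(1-\alpha_n/2)x_n.$$
Hence $|x_n|\to\infty$.

*Step 3. We realize this example in the form (1).*

Take $S_N=S$, $S_i=I$ for $i<N$, and $\Theta=0$. For $K>0$ and angles to be chosen, put
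$$B_k=\eta_k^{-1}(I-P_{\gamma_k}),\qquad\varphi(x)=\frac K{2r_0}|x-P_{\gamma_0'}x|^2,\qquad R_k=N_C+\frac K{r_k}(I-P_{\gamma_k'}),$$
where $N_C$ is the normal cone operator. These data satisfy the standing assumptions.

The mapping $I-r_kB_k$ is a relaxed projection with relaxation $r_k/\eta_k$. With $\tau=K/(1+K)$, we have $J_{k,r_k}x=(1-\tau)x+\tau P_{\gamma_k'}x$ whenever the right side lies in $C$. The indices of these $2M+2$ relaxed projections add up to
$$a'=\sum_{k=0}^M\Big(\frac{r_k}{2\eta_k-r_k}+\frac\tau{2-\tau}\Big),$$
which tends to $a$ as $K\to\infty$.

Choose $K$ so that the strict inequality for $\ell$ still holds with $a'$ in place of $a$, and perform Steps 1 and 2 with $a'$. Every intermediate point has argument in $[0,\xi]$, and so lies in $C$. The resolvents thus agree with the relaxed projections along the whole orbit.

*Step 4. We treat the case $\theta\ell\ge2$.*

Take $H=C=\mathbf R$, $f(x)=Lx^2/2$, $S=-I$, and $Q=I$. In (1), this corresponds to $S_N=-I$, $S_i=I$ for $i<N$, and $\Theta,\varphi,B_k,R_k$ all zero. Then
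$$F=-\big[1+(1-m)(\theta\ell-2)\big]I.$$
If $\theta\ell>2$, the choices $A_2=I/2$ and $x_1=1$ prove (i).

If $\theta\ell=2$, take $A_2x=x-1$, with $\alpha_n=1/n$ for odd $n$ and $\alpha_n=1/n^2$ for even $n$. Then $x_{n+1}=-(1-\alpha_n)x_n+\alpha_n$. The numbers $z_n=(-1)^nx_n$ satisfy
$$|z_{n+1}-1|\le(1-\alpha_n)|z_n-1|+2/n^2.$$
Lemma 6(ii) gives $z_n\to1$, so $\{x_n\}$ does not converge. $\square$

Combining Theorems 8–10 solves Problem 1.

**Corollary 11.**

(i) *Fix $L$, the constants $\eta_k$, and $\pi$. Scheme (1) with $\pi_n\equiv\pi$ converges strongly to $u^*$ for all data as in Section 1, all starting points, and all sequences satisfying (2), if and only if (5) holds.*

(ii) *Fix $L,\lambda,h,m,a>0$ with $h+m<1$. Iteration (18) converges strongly to $u^*$ for all data with $Q$ of index $a$ and $\Omega\ne\emptyset$, all starting points, and all $\{\alpha_n\}$ as in (2), if and only if*
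$$\lambda L<\frac{2(1-m)}h\qquad\text{and}\qquad\lambda L\le4+\frac{2h(1-a)}{m+(1-m)a}.$$

In (ii), the second bound exceeds $4$ exactly when $a<1$. The next example shows that the variation hypothesis in Theorem 9 cannot be deleted.

**Example 12.** Let $\beta=\mu_N=1/2$, $M=1$, $r_k=\eta_k$, and $\ell=3.3$. Then (5) holds and $\ell>4-2h$. Take $f$ and $C$ from Step 1 of the preceding proof, and let every $S_i=I$. By (19) with $j=0$, for small $\psi$ the point $y=F(1)$ has $|y|>1$ and argument $\xi\in(0,2\psi)$.

Let $\Theta,\varphi,B_0,B_1$ vanish, and put $R_1x=N_Cx+i(\tan\gamma)x/r_1$. Then $Qx=(\cos\gamma)e^{-i\gamma}x$ whenever $x$ and this point lie in $C$. Use a periodic schedule consisting of one step of size $3.3/L$ followed by $K-1$ steps of size $\lambda'$.

For $\lambda'=0$, the corresponding $F$ is the identity on $C$. Hence, for $\gamma\in[\xi/(2K),2\xi/K]$, one period sends $v=1$ to $(\cos\gamma)^Ke^{-iK\gamma}y$. For large $K$, this point has modulus greater than $1$ throughout the interval, while its argument runs from $\xi/2$ to $-\xi$.

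By continuity, for some $\lambda'\in(0,2/L)$ and some $\gamma$ in the interval, one period sends $1$ to a real number greater than $1$. Take $A_1=0$, $A_2=I/2$, and $x_1=e^{i\gamma}/\cos\gamma$. Then $v_1=1$, and positive homogeneity shows that (1) is unbounded. Yet both step sizes satisfy (5).

**Remark 13.** The hypotheses of [1, Theorem 25] give $|\pi_{n+1}-\pi_n|=o(\alpha_n\rho_n)$ and keep $\pi_n$ in a compact set on which $\lambda L\le2$. For the Euclidean kernel and $f$ defined on $H$, Theorem 9 therefore contains that result. The examples in Theorem 10(i) also diverge under the control conditions imposed on $\alpha_n,\rho_n$ in [1]. At the single value $(2\omega-1)\lambda L=2$, however, Theorem 10(ii) uses irregular weights. When the second inequality of (5) holds, we do not decide this endpoint under the narrower conditions of [1].

Finally, the range beyond (4) cannot be reached by improving an averagedness constant. Take $j=\theta$ in (19) and $Q=P_C$. For $\theta<1$ and $\ell>4-2\theta$, we have $y\in C$ and
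$$|\Phi(1)|^2=1+2h(\ell-4+2\theta)\psi^2+O(\psi^3)>1$$
for small $\psi$, although $0\in\Omega$. Thus $\Phi$ need not even be quasi-nonexpansive once $\lambda L>1+\sqrt{9-8\omega}$.

## References

[1] L.-C. Ceng, C.-W. Liao, C.-T. Pang, and C.-F. Wen, "Hybrid iterative scheme for triple hierarchical variational inequalities with mixed equilibrium, variational inclusion, and minimization constraints," *Abstract and Applied Analysis*, vol. 2014, Article ID 767109, 2014.

[2] H. K. Xu, "Averaged mappings and the gradient-projection algorithm," *Journal of Optimization Theory and Applications*, vol. 150, pp. 360–378, 2011.

[3] I. Yamada, "The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 473–504, Elsevier, 2001.

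[4] P. Giselsson, "Nonlinear forward-backward splitting with projection correction," *SIAM Journal on Optimization*, vol. 31, pp. 2199–2226, 2021.

[5] S. Bartz, M. N. Dao, and H. M. Phan, "Conical averagedness and convergence analysis of fixed point algorithms," *Journal of Global Optimization*, vol. 82, pp. 351–373, 2022; arXiv:1910.14185.

[6] J. Bolte, "Continuous gradient projection method in Hilbert spaces," *Journal of Optimization Theory and Applications*, vol. 119, pp. 235–259, 2003.

[7] B. Abbas and H. Attouch, "Dynamical systems and forward-backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator," *Optimization*, vol. 64, pp. 2223–2252, 2015; arXiv:1403.6312.

[8] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, pp. 57–95, 2016.

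[9] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Mathematical Programming*, vol. 161, pp. 307–345, 2017.

[10] X. Huang, E. K. Ryu, and W. Yin, "Tight coefficients of averaged operators via scaled relative graph," *Journal of Mathematical Analysis and Applications*, vol. 490, Article 124211, 2020.

[11] P. L. Combettes and I. Yamada, "Compositions and convex combinations of averaged nonexpansive operators," *Journal of Mathematical Analysis and Applications*, vol. 425, pp. 55–70, 2015.

[12] K. Goebel and W. A. Kirk, *Topics in Metric Fixed Point Theory*, Cambridge University Press, 1990.

[13] H. K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.
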